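# Time-Inconsistent Stochastic Linear-Quadratic Differential Games with Scalar State: Global Solvability and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time-inconsistent linear-quadratic game of Zhou and Zong with a scalar state, any number of players and positive terminal weights. The coefficients are either deterministic, or random with running state weights proportional to the terminal weights. Suppose that the control weights are uniformly positive and that $B=\kappa D'C$. We prove that the open-loop equilibrium exists and is unique on every horizon if $0\le\kappa\le1$, with no restriction on the time-inconsistent terms. The same holds for all $\kappa\ge0$ if the nonzero singular values of $D$ stay away from zero. For every $\kappa>1$ we construct a game with degenerating $D$ and no equilibrium, although it satisfies the hypotheses of Zhou and Zong's existence theorem. Zero control weights are treated under nondegeneracy and sign conditions. Finally, we determine which constant state equations, with every player acting on the drift, are solvable for all weights.

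## 1 Introduction

A plan that is optimal today may be abandoned tomorrow when the cost depends on the current state or is nonlinear in a conditional expectation. Since Strotz [13], the usual response has been to look for an equilibrium among the successive selves of the decision maker.

For stochastic linear-quadratic (LQ) control, Hu, Jin and Zhou [4, 5] introduced open-loop equilibria and characterized them by a flow of forward-backward stochastic differential equations (FBSDEs). They solved this flow for a scalar state and deterministic coefficients, under inequalities on the weights. They also solved it for a mean-variance model with a random risk premium. Yong [18] treated mean-field LQ problems, and T. Wang [17] treated further mean-variance models with random coefficients. Time-consistent LQ games are studied in [3, 12]. Time-inconsistent games with other solution concepts appear in [7, 9, 10].

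The closest work is that of Zhou and Zong [19], who extended the model of [4] to two players with $l$-dimensional controls. Their main result, Theorem 4.5 of the arXiv version, concerns a scalar state and deterministic coefficients. In the notation of Section 2, it assumes $G_1\ge h_1\ge1$, $B=\kappa D'C$, and one of

$$R\succeq\delta I,\qquad \frac{|C|^2}{2l}D'D\succeq(1+\kappa)D'CC'D,\tag{1.1}$$

$$R\equiv0,\qquad |C|^2\ge(1+\kappa)C'D(D'D)^{-1}D'C.\tag{1.2}$$

It asserts that the associated Riccati system has a positive solution, which yields a unique equilibrium. Solvability with general random coefficients is left open in [4] and [19], even for a scalar state.

We keep the scalar state, assume $G_i>0$, and allow any number of players. The coefficients may be deterministic, or they may be random and non-Markovian provided that $Q_i/G_i$ is the same for all players. This proviso is empty for one player. In this setting, Theorem 4.4 gives existence and uniqueness on every horizon in the following cases.

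- **Standard case.** Here $R\succeq\delta I$ and $B=\kappa D'C$ with $0\le\kappa\le1$. Every $\kappa\ge0$ is allowed if the nonzero singular values of $D$ stay away from zero, or there is one Brownian motion, or there is one player. The second inequality in (1.1) and all conditions on $h_i$ are removed.
- **Singular case.** Here $R\equiv0$, $D'D\succeq\delta I$ and $B=\kappa D'C$ with $\kappa\ge0$. Explicit sign conditions replace (1.2).
- **State dependence only.** Here $R\succeq\delta I$ and all $h_i$ vanish. No relation between $B$, $C$ and $D$ is needed.

We then show that these results cannot be extended freely. For every $\kappa>1$ there is a deterministic game satisfying $G_1\ge h_1\ge1$ and (1.1) with no equilibrium. There is a similar example for (1.2). Thus the threshold $\kappa=1$ is exact, and neither case of [19, Theorem 4.5] holds as stated. With random $Q_i$ that are not proportional, uniqueness can fail. For constant dynamics with all $B_i\ne0$, our alignment condition on $B$ and $D'C$ is necessary and sufficient for solvability with all weights.

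The key estimate is $N\le KM_i^{\kappa/(1+\kappa)}$, where $N$ and $M_i$ are the coefficients of the state in the expected terminal state and in the adjoint process. It follows from Hölder's inequality and replaces the truncation argument of [4, 19]. Several other tools are borrowed. The linear ansatz comes from [4, 19], and the patching of local solutions follows [2, 8]. The Hilbert space formulation, and the recovery of a Riccati solution from a nonvanishing state flow, follow [11, 14].

Section 2 states the problem. Section 3 reduces unique solvability to an a priori bound. Section 4 proves this bound and the main theorem. Section 5 contains the counterexamples and the necessity result.

## 2 Problem setting

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\mathcal F_t)$, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. A prime denotes transposition. Player $i\in\{1,\dots,m\}$ chooses $u_i\in L^2_{\mathcal F}(0,T;\mathbb R^{l_i})$. We stack the $u_i$ into a column $u$ and the coefficients $B_i\in\mathbb R^{l_i}$ into a column $B$. We also put $D=(D_1,\dots,D_m)$, where $D_i\in\mathbb R^{d\times l_i}$, and $R=\operatorname{diag}(R_1,\dots,R_m)$.

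The scalar state satisfies

$$dX=(AX+B'u+b)\,ds+(CX+Du+\sigma)'dW,\qquad X_0=x_0.\tag{2.1}$$

At time $t$ and state $x_t$, player $i$ has the cost

$$J_i(t,x_t;u)=\frac12\mathbb E_t\Big[\int_t^T(Q_iX^2+u_i'R_iu_i)\,ds+G_iX_T^2\Big]-\frac{h_i}2(\mathbb E_tX_T)^2-(\lambda_ix_t+\mu_i)\mathbb E_tX_T.$$

The following assumptions hold throughout.

- $A$ is bounded and deterministic, and $b,\sigma$ belong to $L^2_{\mathcal F}$.
- $B,C,D,Q_i,R_i$ are bounded and progressively measurable, with $Q_i\ge0$ and $R_i=R_i'\succeq0$.
- $G_i>0$ and $h_i,\lambda_i,\mu_i\in\mathbb R$ are constants.
- $R+D'D\succeq\delta I$ for some $\delta\in(0,1]$.

The game is *homogeneous* if $b$, $\sigma$ and all $\mu_i$ vanish. We set

$$F=B+D'C,\qquad \gamma_s=\exp\int_s^TA_r\,dr.$$

**Definition 2.1.** A strategy profile $u^*$ with state $X^*$ is an *equilibrium* if, for every $i$, every $t\in[0,T)$ and every $v\in L^2(\mathcal F_t;\mathbb R^{l_i})$,

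$$\liminf_{\epsilon\downarrow0}\frac{J_i(t,X_t^*;u^{i,t,\epsilon,v})-J_i(t,X_t^*;u^*)}{\epsilon}\ge0.$$

Here $u^{i,t,\epsilon,v}$ is obtained from $u^*$ by adding $v\mathbf 1_{[t,t+\epsilon)}$ to $u_i^*$.

We use a lower limit, as in [5], because the limit in [19] need not exist for measurable coefficients.

We shall refer to three conditions.

**(D)** The coefficients $B,C,D,Q_i,R_i$ are deterministic.

**(P)** The process $Q_i/G_i$ does not depend on $i$.

**(A)** There are a constant $\rho\in[0,1]$ and a bounded progressively measurable process $\theta$ such that $F=D'\theta$ and $B=\rho F$. If $\rho=1$ and (D) fails, we also require $C\equiv0$.

**Remark.** For $\rho<1$, the alignment condition (A) says exactly that $B=\kappa D'C$ with $\kappa=\rho/(1-\rho)$; one takes $\theta=(1+\kappa)C$. In particular, $\rho\le1/2$ means $\kappa\le1$. For $\rho=1$ the two identities read $D'C=0$ and $B=D'\theta$, as in the mean-variance model of [4].

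## 3 Sufficient conditions

Consider the system

$$\begin{cases}
dX=(AX+B'u+b)\,ds+(CX+Du+\sigma)'dW,\\
dp_i=-(Ap_i+C'k_i+Q_iX)\,ds+k_i'dW,\qquad p_{i,T}=G_iX_T,\\
\eta_s=\mathbb E_sX_T,\\
\Lambda_i:=R_iu_i+B_i\big[p_i-\gamma(h_i\eta+\lambda_iX+\mu_i)\big]+D_i'k_i=0,
\end{cases}\tag{3.1}$$

where $i=1,\dots,m$. Solutions are adapted and square integrable, with $X,p_i,\eta$ continuous. The last equation holds $ds\otimes d\mathbb P$-almost everywhere.

**Proposition 3.1.** *A profile $u$ is an equilibrium if and only if it is part of a solution of (3.1) on $[0,T]$ with $X_0=x_0$.*

**Proof.** Fix $i$ and absorb the other players' controls into $b$ and $\sigma$. Let $(p(\cdot;t),k(\cdot;t))$ solve the backward equation in (3.1) on $[t,T]$ with terminal value $G_iX_T-h_i\mathbb E_tX_T-\lambda_iX_t-\mu_i$. Theorem 3.5 of [5] states that $u_i$ satisfies Definition 2.1 if and only if

$$R_{i,t}u_{i,t}+B_{i,t}p(t;t)+D_{i,t}'k(t;t)=0\quad\text{a.s., for a.e. }t.$$

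Since $A$ is deterministic, $p(s;t)=p_{i,s}-\gamma_s(h_i\eta_t+\lambda_iX_t+\mu_i)$ and $k(s;t)=k_{i,s}$. So this condition is $\Lambda_i=0$. ∎

**Definition 3.2.** A time $t\in[0,T]$ is *regular* if there is a constant $L\ge1$ such that the following hold for every $s\in[t,T]$.

(a) For all $b,\sigma,\mu_i$ and all $\xi\in L^2(\mathcal F_s)$, system (3.1) has exactly one solution on $[s,T]$ with $X_s=\xi$.

(b) In the homogeneous case this solution satisfies $p_{i,s}=M_{i,s}\xi$ and $\eta_s=N_s\xi$. The $\mathcal F_s$-measurable multipliers $M_{i,s},N_s$ do not depend on $\xi$, and

$$L^{-1}\le M_{i,s}\le L,\qquad |N_s|\le L.\tag{3.2}$$

The time $T$ is regular. If $0$ is regular, the game has exactly one equilibrium.

**Lemma 3.3.** *Let $s$ be regular. Under (P), $M_{i,s}/G_i$ does not depend on $i$. Under (D), $M_{i,s}$ and $N_s$ are deterministic.*

**Proof.** Under (P), all the pairs $(p_i,k_i)/G_i$ solve the same backward equation.

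Under (D), take the homogeneous solution with $X_s=1$. Condition it on $\sigma(W_r-W_s:s\le r\le T)$, which is independent of $\mathcal F_s$. The equations are linear with deterministic coefficients, so the result is again a solution. By uniqueness, the original solution is adapted to these increments. Its values at time $s$ are therefore constants. ∎

Next we solve the system on a short interval $[t,\tau]$. The terminal conditions in (3.1) are replaced by

$$p_{i,\tau}=g_iM^\circ X_\tau+\phi_i,\qquad \eta_s=\mathbb E_s[N^\circ X_\tau+\psi].\tag{3.3}$$

**Lemma 3.4.** *For each $L\ge1$ there are $\epsilon>0$ and $L_1\ge1$ with the following property. Suppose that $0\le\tau-t\le\epsilon$, that the $g_i\in[L^{-1},L]$ are constants, and that $M^\circ\in[L^{-1},L]$ and $N^\circ\in[-L,L]$ are $\mathcal F_\tau$-measurable. Then the system on $[t,\tau]$ with (3.3) has a unique solution for all $X_t=\xi\in L^2(\mathcal F_t)$ and all $\phi_i,\psi\in L^2(\mathcal F_\tau)$.*

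*In the homogeneous case with $\phi_i=\psi=0$, we have $p_{i,t}=M_{i,t}\xi$ and $\eta_t=N_t\xi$, where the multipliers satisfy (3.2) with the constant $L_1$.*

**Proof.** In this proof $K$ depends only on $L$ and the coefficient bounds, and $\epsilon\le1$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2_{\mathcal F}(t,\tau)$.

Given $(\xi,u)$, solve first for $X$ and then for $(p_i,k_i,\eta)$. This defines a continuous affine map $(\xi,u)\mapsto(g_i^{-1}\Lambda_i)_i$. Its linear part $\mathcal A$ is obtained by setting $b,\sigma,\mu_i,\phi_i,\psi$ to zero, and we do so now. Put $\nu^2=\mathbb E\xi^2+\|u\|^2$. Then $\mathbb E\sup X^2\le K\nu^2$, and hence

$$\|X\|+\|\eta\|\le K\sqrt\epsilon\,\nu.$$

Write $g_i^{-1}(p_i,k_i)=(p^0,k^0)+(\hat p_i,\hat k_i)$, where

$$dp^0=-(Ap^0+C'k^0)\,ds+(k^0)'dW,\qquad p^0_\tau=M^\circ X_\tau.$$

The remainder has terminal value zero and source term $g_i^{-1}Q_iX$. The standard estimate for linear backward equations gives

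$$\mathbb E\sup|\hat p_i|^2+\|\hat k_i\|^2\le K\,\mathbb E\Big(\int_t^\tau|X|\,ds\Big)^2\le K\epsilon^2\nu^2.\tag{3.4}$$

Thus the $i$-th block of $\mathcal A(\xi,u)$ differs from $g_i^{-1}R_iu_i+B_ip^0+D_i'k^0$ by at most $K\sqrt\epsilon\,\nu$ in norm. Itô's formula for $p^0X$ and for $X^2$ yields

$$\mathbb E[p^0_t\xi]+\langle Bp^0+D'k^0,u\rangle=\mathbb E[M^\circ X_\tau^2],$$

$$\mathbb EX_\tau^2\ge\mathbb E\xi^2+\|Du\|^2-K\sqrt\epsilon\,\nu^2.$$

Since $R+D'D\succeq\delta I$, we obtain for small $\epsilon$

$$\mathbb E[p^0_t\xi]+\langle\mathcal A(\xi,u),u\rangle\ge(\delta/L-K\sqrt\epsilon)\,\nu^2\ge c\,\nu^2,\qquad c=\frac{\delta}{2L}.\tag{3.5}$$

Taking $\xi=0$ shows that $\mathcal A(0,\cdot)$ is coercive. By the Lax–Milgram theorem it is invertible, with inverse of norm at most $1/c$. This proves unique solvability for all data. It also gives $\nu^2\le K\,\mathbb E\xi^2$ for homogeneous solutions.

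For homogeneous solutions, the maps sending $\xi$ to $p^0_t$, $\hat p_{i,t}$ and $\eta_t$ are therefore bounded linear operators on $L^2(\mathcal F_t)$. By uniqueness they commute with multiplication by indicators of $\mathcal F_t$-sets. Each is thus multiplication by a random variable whose $L^\infty$ norm equals the operator norm. By (3.5), the multiplier for $p^0_t$ is at least $c$. By (3.4), the multiplier for $\hat p_{i,t}$ has modulus at most $K\epsilon$. It remains to decrease $\epsilon$ so that $K\epsilon\le c/2$. ∎

**Theorem 3.5.** *Assume (D) or (P), and let $t_0\in[0,T]$. If (3.2) holds with one constant $L$ at all regular times $s\ge t_0$, then $t_0$ is regular.*

**Proof.** Let $\tau>t_0$ be regular. By linearity, every solution on $[\tau,T]$ satisfies $p_{i,\tau}=M_{i,\tau}X_\tau+\phi_i$ and $\eta_\tau=N_\tau X_\tau+\psi$. Here $\phi_i,\psi$ come from the solution with $X_\tau=0$. By Lemma 3.3 these relations have the form (3.3), with $M^\circ=M_{1,\tau}$, $N^\circ=N_\tau$ and constants $g_i=M_{i,\tau}/M_{1,\tau}$.

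A solution on $[t,T]$ is precisely a solution on $[t,\tau]$ with these terminal conditions, followed by the solution on $[\tau,T]$ that starts from $X_\tau$. Lemma 3.4, applied with $L^2$, shows that $\max(t_0,\tau-\epsilon)$ is regular. The step $\epsilon$ does not depend on $\tau$. Starting from $T$, we reach $t_0$ in finitely many steps. ∎

## 4 Existence and uniqueness of the equilibrium strategy

Throughout this section we assume (D) or (P) and fix a regular time $t<T$. Let $(X,u,p_i,k_i,\eta)$ be the homogeneous solution on $[t,T]$ with $X_t=1$. Constants written $K_L$ may depend on the constant $L$ of Definition 3.2. Constants written $K$ or $c$ are positive and depend only on the data of the game, not on $t$ or $L$.

We say that $Z$ is BMO if $\mathbb E_\tau\int_\tau^T|Z|^2ds\le a$ for some constant $a>0$ and all stopping times $\tau\in[t,T]$. We use two standard facts from [6].

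- If $\vartheta$ and $Z$ are BMO, the stochastic exponential of $\int\vartheta'dW$ defines an equivalent probability $\mathbb P^\vartheta$. Under it, $\int Z'(dW-\vartheta\,ds)$ is a uniformly integrable martingale.
- The bound above implies $\mathbb E_s\exp\big(\frac1{2a}\int_s^T|Z|^2dr\big)\le2$. This is the John–Nirenberg inequality.

### 4.1 The Riccati system

Define

$$y_i=\frac{\gamma(h_iN+\lambda_i)}{M_i},\qquad M=\operatorname{diag}(M_iI_{l_i}),\qquad Y=\operatorname{diag}(y_iI_{l_i}),\qquad H=M^{-1}R+D'D.$$

The matrix $R+MD'D$ used in [19] is not symmetric in general. The matrix $H$ is symmetric and positive definite. Put

$$f=2A+|C|^2-F'H^{-1}F+F'H^{-1}YB.\tag{4.1}$$

**Lemma 4.1.** *The process $X$ is strictly positive, and $p_i/X$ and $\eta/X$ are continuous versions of $M_i$ and $N$. There are BMO processes $Z$ and $\vartheta$, independent of $i$, such that*

$$\alpha:=u/X=H^{-1}(YB-F-D'Z),\tag{4.2}$$

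$$d\log M_i=-(f+Q_i/M_i)\,ds+Z'(dW-\vartheta\,ds).\tag{4.3}$$

*The process $z=C+D\alpha$ is also BMO. Under (D), $Z=0$.*

**Proof.** Uniqueness on $[s,T]$ gives $p_{i,s}=M_{i,s}X_s$ and $\eta_s=N_sX_s$ almost surely, for each $s$. Let $\tau_0$ be the first zero of $X$, with $\tau_0=\infty$ if there is none. Before $\tau_0$ we use the continuous versions $p_i/X$ and $\eta/X$. They satisfy (3.2) simultaneously for all $s<\tau_0$.

Set $Z_i=k_i/p_i-z$. Itô's formula for $\log p_i-\log X$ gives

$$d\log M_i=-\Big[2A+|C|^2+F'\alpha+\frac{Q_i}{M_i}+Z_i'\big(C+z+\tfrac12Z_i\big)\Big]ds+Z_i'dW.\tag{4.4}$$

Under (P), $k_i/p_i$ does not depend on $i$, so neither does $Z_i$. Under (D), the deterministic function $M_{i,s}=\mathbb E[p_{i,s}X_s]/\mathbb E[X_s^2]$ is locally absolutely continuous on the interval where $\mathbb P(\tau_0>s)>0$. Hence $Z_i=0$. In both cases we write $Z$ for the common value.

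Dividing $\Lambda_i=0$ by $p_i$ gives

$$M_i^{-1}R_i\alpha_i+(1-y_i)B_i+D_i'(Z+C+D\alpha)=0,$$

which is (4.2). Substitution in (4.4) gives (4.3) with $\vartheta=C+z+\frac12Z-DH^{-1}F$.

Since $H\succeq(\delta/L)I$, we have $|\alpha|+|z|+|\vartheta|\le K_L(1+|Z|)$. The drift in (4.4) is therefore bounded by $K_L(1+|Z|^2)$. For a large exponent $q$, the bounded process $M_1^q$ has drift at least $M_1^q(|Z|^2-qK_L)$. Stop when $X$ reaches $1/j$, take conditional expectations, and let $j\to\infty$. This gives

$$\mathbb E_\tau\int_\tau^T\mathbf 1_{\{s<\tau_0\}}|Z|^2ds\le K_L\tag{4.5}$$

for every stopping time $\tau\in[t,T]$.

Now $d\log X=(A+B'\alpha-\frac12|z|^2)\,ds+z'dW$, so $\log X$ has a finite limit at $\tau_0\wedge T$. Thus $X$ has no zero, and (4.5) proves the BMO assertions. ∎

Under (D), $\alpha=H^{-1}(YB-F)$ is bounded and deterministic. So $(M_1,\dots,M_m,N)$ solves

$$\begin{cases}\dot M_i+(2A+|C|^2+F'\alpha)M_i+Q_i=0,&M_{i,T}=G_i,\\ \dot N+(A+B'\alpha)N=0,&N_T=1.\end{cases}\tag{4.6}$$

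With $N_i=h_i\gamma N$ and $\Gamma_i=\lambda_i\gamma$, these are the Riccati equations of [19, Section 4.1].

### 4.2 A priori estimates

**Lemma 4.2.** *Under (A), we have $0<N\le KM_i^\rho$ for every $i$.*

**Proof.** Fix $s\in[t,T]$. Let $\tilde{\mathbb E}$ denote expectation under $\mathbb P^z$, under which $\tilde W=W-\int z\,dr$ is a Brownian motion. Put

$$S=\int_s^TF'\alpha\,dr,\qquad U=\exp\Big(\int_s^TC'd\tilde W-\frac12\int_s^T|C|^2dr\Big).$$

Since $B=\rho F$, the exponential formula for $X$ gives

$$N_s=\mathbb E_s[X_T/X_s]=\gamma_s\tilde{\mathbb E}_s[e^{\rho S}]>0.$$

Because $Q_iX\ge0$, the explicit solution of the linear equation for $p_i$ gives

$$p_{i,s}\ge G_i\gamma_s\mathbb E_s\Big[X_T\exp\Big(\int_s^TC'dW-\frac12\int_s^T|C|^2dr\Big)\Big].$$

We have $C'z=|C|^2+(1-\rho)F'\alpha$. Dividing by $X_s$ and changing measure, we find

$$M_{i,s}\ge G_i\gamma_s^2\,\tilde{\mathbb E}_s[Ue^S].$$

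For $0<\rho<1$, Hölder's inequality yields

$$\tilde{\mathbb E}_s[e^{\rho S}]\le\big(\tilde{\mathbb E}_s[Ue^S]\big)^\rho\big(\tilde{\mathbb E}_s[U^{-\rho/(1-\rho)}]\big)^{1-\rho}.$$

The last factor is at most $K$ because $C$ is bounded. The case $\rho=0$ is immediate. If $\rho=1$, then either $S$ is deterministic or $U=1$, and in both cases $\tilde{\mathbb E}_s[Ue^S]=\tilde{\mathbb E}_s[e^S]$. ∎

Write

$$\underline M=\min_iM_i,\qquad\overline M=\max_iM_i,\qquad\Theta=\max_i|M_iy_i|,\qquad x=H^{-1}YB,\qquad w=Dx.$$

Let $D^\dagger$ be the Moore–Penrose inverse of $D$.

**Lemma 4.3.** *If $R\succeq\delta I$, then*

(a) $|w|\le K\Theta$ *and* $|x|\le K\Theta(1+\overline M)$;

(b) $|w|^2\le x'Hx\le K\Theta^2/\underline M$;

(c) $|w|\le K\,|Y|\,|B|\,|D^\dagger|\,\overline M/\underline M$.

**Proof.** Put $\tilde R=M^{-1}R$, so that $\tilde Rx+D'w=YB$. Then

$$(I+D\tilde R^{-1}D')w=DR^{-1}MYB,\qquad x=R^{-1}M(YB-D'w).$$

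The matrix acting on $w$ in the first identity is symmetric and at least $I$. This proves (a).

Since $H\succeq D'D$ and $H\succeq\tilde R$,

$$|w|^2\le x'Hx=B'YH^{-1}YB\le B'Y\tilde R^{-1}YB\le K\sum_iM_iy_i^2.$$

This proves (b).

Finally, $|x|\le K\overline M|YB|$. Hence $|D'w|=|YB-\tilde Rx|\le K|YB|\,\overline M/\underline M$. As $w$ lies in the range of $D$, we have $w=(D^\dagger)'D'w$, and (c) follows. ∎

### 4.3 The main result

When $D'D$ is invertible, let $\omega_i=B_i'[(D'D)^{-1}F]_i$, where $[\,\cdot\,]_i$ denotes the block of player $i$.

**Theorem 4.4.** *Assume (D) or (P). The game has exactly one equilibrium, for any $T,x_0,b,\sigma,\mu_i$, in each of the following cases.*

(i) *$R\succeq\delta I$, (A) holds, and at least one of the following is true: $\rho\le1/2$; the process $|B||D^\dagger|$ is bounded; $m=1$. The constants $h_i,\lambda_i$ are arbitrary.*

(ii) *$R\equiv0$, $D'D\succeq\delta I$, (A) holds, and $\omega_i\lambda_i\ge0$ for all $i$. In addition, either $\omega_ih_i\ge0$ for all $i$, or $Q_i\ge\delta$ for all $i$.*

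(iii) *$R\succeq\delta I$ and $h_i=0$ for all $i$. The constants $\lambda_i$ are arbitrary.*

*The equilibrium has the form $u^*=\alpha X^*+\beta$, with $\alpha$ given by (4.2). The process $\beta$ does not depend on $x_0$ and vanishes in the homogeneous case. Under (D), system (4.6) has a unique positive solution on $[0,T]$.*

**Proof.** By Theorem 3.5, it suffices to prove (3.2) on $[t,T]$ with a constant independent of the regular time $t$.

By (4.3), for every stopping time $\tau\in[s,T]$,

$$\log M_{i,s}=\mathbb E_s^\vartheta\Big[\log M_{i,\tau}+\int_s^\tau(f+Q_i/M_i)\,dr\Big],$$

where $\mathbb E^\vartheta$ is expectation under $\mathbb P^\vartheta$. Choose first $\tau=\inf\{r\ge s:M_{i,r}\ge c\}\wedge T$, and then $\tau=T$. We obtain two rules.

**(L)** If $f+Q_i/M_i\ge-K$ on $\{M_i\le c\}$, then $M_i\ge\min(c,G_i)e^{-KT}$.

**(U)** If $\underline M\ge c$ and $f\le K$, then $\overline M$ is bounded by a constant depending only on the data.

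The ratios $M_i/M_j$ are constant under (P). Under (D) they satisfy

$$-\frac d{ds}\frac{M_i}{M_j}=\frac1{M_j}\Big(Q_i-Q_j\frac{M_i}{M_j}\Big).\tag{4.7}$$

Under (A), formula (4.1), the inequality $0\preceq DH^{-1}D'\preceq I$ and Lemma 4.2 give

$$|f-\theta'w|\le K,\qquad\Theta\le K(1+\underline M^\rho).\tag{4.8}$$

Since $\rho\le1$, a lower bound $\underline M\ge c$ then implies $|Y|\le K$.

*Case (i).* By Lemma 4.3(a) and (4.8), $|f|\le K$ on $\{M_i\le1\}$. Rule (L) gives $\underline M\ge c$, and hence $|Y|\le K$. The right side of (4.7) is now at most $K$, so $\overline M/\underline M\le K$.

Each of the three alternatives gives $|w|\le K$.

- If $\rho\le1/2$, Lemma 4.3(b) gives $|w|^2\le K(1+\underline M^{2\rho})/\underline M\le K$.
- If $|B||D^\dagger|$ is bounded, apply Lemma 4.3(c).
- If $m=1$, then $w=\rho y_1DH^{-1}D'\theta$.

Thus $|f|\le K$. Rule (U) bounds $\overline M$, and Lemma 4.2 bounds $N$.

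*Case (ii).* Here $H=D'D$ and $\theta'w=\sum_j\omega_jy_j$. If all $\omega_jh_j\ge0$, this sum is nonnegative because $N>0$, and (L) applies. This covers $\rho=0$, where all $\omega_j$ vanish.

Suppose instead that $\rho>0$ and all $Q_j\ge\delta$. The right side of (4.7) is negative when $M_i/M_j>\|Q_i\|_\infty/\delta$, so $\overline M/\underline M\le K$. By Lemma 4.2,

$$f+\frac{Q_i}{M_i}\ge-K-\frac{KN}{\underline M}+\frac\delta{M_i}\ge-K+\frac{\delta-KM_i^\rho}{M_i}.$$

So (L) applies with a small $c$.

In both situations $\underline M\ge c$. Hence $|Y|\le K$ and $|f|\le K$, and we conclude as in case (i).

*Case (iii).* Now $\Theta\le K$. Also $0\le F'H^{-1}F\le K\overline M$ and $F'x\le F'H^{-1}F+\frac14x'Hx$. Lemma 4.3 therefore gives

$$|f|\le K(1+\overline M),\qquad f\le K+K/\underline M.\tag{4.9}$$

Under (P), the first inequality and (L) give $\underline M\ge c$.

Under (D), put $\varphi(s)=\int_s^Tf\,dr$ and $\varphi_*(s)=\min_{[s,T]}\varphi$. Then

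$$M_{i,s}=G_ie^{\varphi(s)}+\int_s^Te^{\varphi(s)-\varphi(r)}Q_{i,r}\,dr.$$

On $\{\varphi=\varphi_*\}$ this gives $\overline M\le K$, and so $|f|\le K$ there. The function $\varphi_*$ is Lipschitz, with $\dot\varphi_*=-f\mathbf 1_{\{\varphi=\varphi_*\}}$ almost everywhere. Hence $\varphi\ge\varphi_*\ge-KT$, and again $\underline M\ge c$.

By (4.9) and (U), $\overline M\le K$. Consequently $|Y|\le K$ and $|\alpha|\le K(1+|Z|)$. Under $\mathbb P^z$, the drift of $\log M_1$ is bounded by $K(1+|Z|^2)$. The argument for (4.5) then gives $\tilde{\mathbb E}_\tau\int_\tau^T|Z|^2ds\le K$. Young's inequality and the John–Nirenberg inequality yield

$$0<N_s=\gamma_s\tilde{\mathbb E}_s\exp\int_s^TB'\alpha\,dr\le K.$$

*Conclusion.* In all cases $0$ is regular, so there is exactly one equilibrium. Let $(X^0,u^0)$ be the equilibrium for $x_0=0$, and let $X$ be the homogeneous state with $X_0=1$. By linearity,

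$$(X^*,u^*)=(X^0,u^0)+x_0(X,\alpha X).$$

This is the stated feedback form, with $\beta=u^0-\alpha X^0$. Under (D) the multipliers are a positive solution of (4.6). It is the only one, because the vector field is locally Lipschitz where all $M_i>0$. ∎

**Remark.** The process $|B||D^\dagger|$ is bounded if $D$ is constant, if $D'D\succeq\delta I$, or if $DD'\succeq\delta I$. Under (A) it is also bounded whenever $d=1$, since $|B|\le K|D|$.

Under (D), with deterministic $b$ and $\sigma$, one computes $\beta$ from the linear system

$$\dot\phi_i+A\phi_i+M_i(F'\beta+b+C'\sigma)=0,\qquad\dot\psi+N(B'\beta+b)=0,$$

$$R_i\beta_i+B_i[\phi_i-\gamma(h_i\psi+\mu_i)]+M_iD_i'(D\beta+\sigma)=0,\qquad\phi_{i,T}=\psi_T=0.$$

Indeed, $p_i=M_iX^*+\phi_i$ and $\eta=NX^*+\psi$ then solve (3.1).

## 5 Sharpness of the conditions

### 5.1 Counterexamples

**Lemma 5.1.** *Assume (D). Suppose that (4.6) has a positive solution on $(0,T]$, and that $N_s$ tends to $0$ or to $\infty$ as $s\downarrow0$. Then the homogeneous game has no equilibrium for any $x_0\ne0$.*

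**Proof.** On $[s,T]$ with $s>0$, and for any initial value, a homogeneous solution of (3.1) is given by

$$u=\alpha X,\qquad p_i=M_iX,\qquad k_i=M_i(C+D\alpha)X,\qquad\eta=NX.$$

So at positive regular times the multipliers coincide with the solution of (4.6). By Theorem 3.5, every $s>0$ is regular.

An equilibrium would therefore satisfy $\mathbb EX_T=N_s\mathbb EX_s$ for all $s>0$. Since $N_s>0$ and $\mathbb EX_s\to x_0\ne0$, we get $\mathbb EX_T\ne0$. Then $N_s$ has the finite nonzero limit $\mathbb EX_T/x_0$, a contradiction. ∎

In the deterministic examples below, $Q_i=0$ and all $G_i$ are equal. All $M_i$ then coincide, and $M$ denotes their common scalar value. We write $\tau=T-s$ for the time to maturity.

**Proposition 5.2.** *For every $\kappa>1$ there is a homogeneous two-player game with continuous deterministic coefficients that satisfies $B=\kappa D'C$, $G_i\ge h_i\ge1$, $\lambda_i=0$ and (1.1), and has no equilibrium for any $x_0\ne0$.*

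**Proof.** Take $l_1=l_2=1$, $d=3$, $A=0$, $R_1=R_2=r>0$, $G_1=G_2=h_1=2$ and $h_2=1$. Let

$$C=(1,1,\sqrt{4\kappa+2})',\qquad D_1=(1,\epsilon,0)',\qquad D_2=(1,-\epsilon,0)'.$$

We have $|C|^2=4(1+\kappa)$ and $(C'Du)^2\le2|Du|^2$. So (1.1) holds for every function $\epsilon$.

We first solve (4.6) in the variable $\tau$ as an autonomous system, with $\epsilon=\sqrt{r/M}$. Then $H=\epsilon^2I+D'D$, so

$$DH^{-1}=(\epsilon^2I+DD')^{-1}D,\qquad DD'=\operatorname{diag}(2,2\epsilon^2,0).$$

Put $a=C'D\alpha$ and $v=N/\sqrt M$. Direct computation gives

$$a=\frac{\kappa N}M\Big[\frac{3+\epsilon}{2+\epsilon^2}+\frac{1+3\epsilon}{3\epsilon}\Big]-(1+\kappa)\Big[\frac2{2+\epsilon^2}+\frac23\Big]\ge\frac{\kappa v}{3\sqrt r}-2(1+\kappa).$$

The system reads

$$\partial_\tau\log N=\kappa a,\qquad\partial_\tau\log M=(1+\kappa)(4+a).$$

Hence $\partial_\tau\log v=\frac{\kappa-1}2a-2(1+\kappa)$, with $v=1/\sqrt2$ at $\tau=0$.

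Since $\kappa>1$, we can choose $r$ so small that $v\ge1/\sqrt2$ implies both $a\ge0$ and $\partial_\tau v\ge v^2$. The maximal positive solution then has a finite lifetime, which we take as the horizon $T$.

The function $N$ is nondecreasing in $\tau$, and $M=2e^{4(1+\kappa)\tau}N^{(1+\kappa)/\kappa}$. By maximality, both tend to infinity as $\tau\uparrow T$. Thus $\epsilon_s=\sqrt{r/M_s}$ extends continuously to $[0,T]$, with $\epsilon_0=0$. Fix this function as the coefficient of the game and apply Lemma 5.1. ∎

**Proposition 5.3.** *There is a homogeneous two-player game with constant coefficients that satisfies $B=D'C$, $D'D\succ0$, $G_i\ge h_i\ge1$, $\lambda_i=0$ and (1.2), and has no equilibrium for any $x_0\ne0$.*

**Proof.** Take $T=2$, $A=5$, $R=0$, $G_1=G_2=h_1=12$ and $h_2=1$. Let

$$C=(1,2,\sqrt5)',\qquad D_1=(1,0,0)',\qquad D_2=(1,1,0)'.$$

Then $B=(1,3)'$, $F=2B$ and $(D'D)^{-1}B=(-1,2)'$. Both sides of the inequality in (1.2) equal $10$. Moreover $B'\alpha=-10-6\gamma N/M$. Substitution shows that

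$$M_s=3s^2,\qquad\gamma_sN_s=s/2$$

solves (4.6) on $(0,2]$. Since $N_s\to0$, Lemma 5.1 applies. ∎

In this example $\omega_1h_1<0$ and $Q_i=0$. So the last hypothesis of Theorem 4.4(ii) cannot be dropped.

The next example shows that the hypothesis "(D) or (P)" cannot be dropped either. Its geometry is modelled on the cyclic configurations of Aumann and Hart [1] and Tartar [15].

**Proposition 5.4.** *There is a homogeneous two-player game with $A=B=C=0$, $h_i=\lambda_i=0$ and $R\succeq\delta I$, in which only $Q_1,Q_2$ are random, that has infinitely many equilibria for $x_0=0$.*

**Proof.** Take $d=l_1=l_2=1$ and $T=2$. Define $\Sigma(x_1,x_2,x_3)=-(x_2,x_3,x_1)$ and

$$a_j=\Sigma^j(7,2,-3),\qquad c_j=\Sigma^j(16,1,1),\qquad j\ge0.$$

These sequences are periodic, and $a_j=\frac12(c_j+a_{j+1})$. Iterating gives $a_{j+1}=\sum_{i>j}2^{j-i}c_i$. The vector $c_j-a_{j+1}=2\Sigma^j(9,-1,4)$ is orthogonal to a cyclic permutation of $(1,13,1)$.

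Let $t_j=1-2^{-j}$. On $[t_j,t_{j+1})$ put $D_1=D_2=1$, and choose constants $R_1,R_2\in\{1/13,1,13\}$ such that

$$(1,R_1^{-1},R_2^{-1})\perp c_j-a_{j+1}.\tag{5.1}$$

Choose events $E_j$ determined by $W_{t_{j+1}}-W_{t_j}$, with $\mathbb P(E_0)=1/9$ and $\mathbb P(E_j)=1/2$ for $j\ge1$. Let $n$ be the first $j$ for which $E_j$ occurs. It is almost surely finite. On $[0,1]$ define the bounded martingale

$$V_s=(X_s,p_{1,s},p_{2,s})=\mathbb E_s[c_n].$$

For $s\in[t_j,t_{j+1}]$ we have $V_s=c_n$ on $\{n<j\}$. On $\{n\ge j\}$ we have

$$V_s=a_{j+1}+\mathbb P(E_j|\mathcal F_s)(c_j-a_{j+1}).$$

In particular $X_0=-2+18/9=0$. Write $dp_i=k_i\,dW$ and set $u_i=-k_i/R_i$. These controls are square integrable, and (5.1) gives $dX=(u_1+u_2)\,dW$.

At time $1$ we have $X_1\ne0$ and $p_{i,1}/X_1\in\{1/16,1,16\}$. Put $G_i=1/16$, and $Q_i=0$ on $[0,1)$. On $[1,2]$ put

$$D_i=0,\qquad R_i=1,\qquad Q_i=p_{i,1}/X_1-G_i\ge0.$$

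Extend the processes to $[1,2]$ by $u_i=k_i=0$, $X_s=X_1$ and $p_{i,s}=(G_i+(2-s)Q_i)X_1$. With $\eta=X$, this is a nonzero solution of (3.1) with $X_0=0$. Every real multiple of $u$ is therefore an equilibrium. ∎

### 5.2 Necessity of alignment

**Theorem 5.5.** *Let $A,B,C,D$ be constant, with $B_i\ne0$ for every $i$. The following are equivalent.*

(a) *Condition (A) holds.*

(b) *The game has a unique equilibrium for all $T,x_0,b,\sigma$ and all constant weights $R_i\succ0$, $Q_i\ge0$, $G_i>0$, $h_i,\lambda_i,\mu_i\in\mathbb R$.*

*If (A) fails, some homogeneous game of this class has no equilibrium for any $x_0\ne0$. If in addition $D'C\ne0$, that game can be chosen with $|h_i|=G_i$, so that every cost is convex in the controls.*

**Proof.** Theorem 4.4(i) shows that (a) implies (b).

Suppose that (A) fails. If $F=\nu B$ with $\nu>1$, then $B=D'C/(\nu-1)$ and (A) would hold. This leaves three cases. In each we choose weights, depending on a large parameter $\ell$, for which the positive solution of (4.6) ends at some $\tau<1$ with $N\to\infty$. Taking that lifetime as $T$, Lemma 5.1 completes the proof. All estimates below are for $\tau\le1$, with $c,K$ independent of $\ell$.

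*Case 1: $F$ is not a nonnegative multiple of $B$.* There is a vector $v$ with $B'v>0>F'v$. After a small perturbation, $B_i'v_i\ne0$ for all $i$. Let $\varsigma_i$ be the sign of $B_i'v_i$, and put

$$R_i=\frac{B_iB_i'}{|B_i'v_i|}+I-\frac{v_iv_i'}{|v_i|^2}\succ0.$$

Then $R_iv_i=\varsigma_iB_i$. With $G_i=g$, $h_i=\varsigma_ig$ and $\lambda_i=\varsigma_i\ell$, we get

$$\alpha=(R+MD'D)^{-1}\big[\gamma(gN+\ell)Rv-MF\big].$$

Fix $g>0$ so small that $v_M=(R+MD'D)^{-1}Rv$ satisfies $B'v_M>0>F'v_M$ for $0\le M\le g$. For large $\ell$, and as long as $M\le g$, both $\partial_\tau\log N$ and $-\partial_\tau\log M$ lie between $c(N+\ell)$ and $K(N+\ell)$.

Hence $gN^{-K/c}\le M\le g$, so the positive solution can end only through $N\to\infty$. It does so no later than

$$\int_1^\infty\frac{dx}{cx(x+\ell)},$$

which is less than $1$ for large $\ell$.

In the two remaining cases $F=\nu B$ with $0\le\nu\le1$. We take $R=I$ and $G_i=1$, and put $q=B'(I+MD'D)^{-1}B$. System (4.6) gives

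$$M=e^{((2-\nu)A+|C|^2)\tau}N^\nu.$$

*Case 2: $0\le\nu<1$.* Take $h_i=1$ and $\lambda_i=\ell$. For $N\ge1$ we have $q\ge cN^{-\nu}$ and $(N+\ell)N^{-\nu}\ge\ell^{1-\nu}$. So for large $\ell$,

$$\partial_\tau\log N=A+q\big[\gamma(N+\ell)-\nu M\big]\ge c(N+\ell)N^{-\nu}.$$

The integral $\int_1^\infty x^{\nu-1}(x+\ell)^{-1}dx$ tends to $0$ as $\ell\to\infty$. Hence $N$ explodes before $\tau=1$.

*Case 3: $F=B$, and $B$ is not in the range of $D'$.* This case occurs only if $D'C=0$. The projection of $B$ onto $\ker D$ is nonzero, so $q\ge c$. Take $h_i=\ell$ and $\lambda_i=0$. For $N\ge1$ and large $\ell$,

$$\partial_\tau\log N=A+q\gamma N\big(\ell-e^{|C|^2\tau}\big)\ge c\ell N.$$

Again $N$ explodes before $\tau=1$. ∎
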